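# Confidence Ellipsoids for Independent Cascade Models from One Cascade without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the parameter of a feature-based Independent Cascade (IC) model can be estimated from a single cascade when only the final set of active nodes is recorded. Existing confidence ellipsoids need activation times, and existing guarantees without times need many cascades or a special population structure. We give a positive answer for every undirected graph with bounded total hazard at each node. The maximum likelihood estimator admits a confidence ellipsoid of squared radius $O(d\log N+\log(1/\delta))$, where $d$ is the dimension and $N$ is the number of active nodes. Apart from the edges at the seeds and a constant factor, its matrix dominates the Gram matrix of edge-level feedback. On directed graphs, one cascade determines a single parameter at rate $\tilde O(N^{-1/2})$, but it can fail to determine two.

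## 1. Introduction

This paper studies how much one realization of an Independent Cascade model (Kempe et al. 2003) reveals about the model.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a known finite simple graph. It is undirected unless we say otherwise. A nonempty seed set $S$ is active at step 0. Each newly activated node makes one attempt on each inactive neighbor in the next step, and the attempt along edge $e$ succeeds with probability $p_e$. The nodes that are active when the process stops form the *final set* $A$. Equivalently, each edge is open with probability $p_e$, independently, and $A$ is the set of nodes joined to $S$ by open paths.

Yang and Truong (2021) take
$$p_e=1-\exp(-x_e^\top\theta^*),$$
with known features $x_e\in\mathbb R^d$ and an unknown parameter $\theta^*$. They group simultaneous attempts on a node into a *hyper-edge*, whose feature is the sum of the features of its edges. The successful hyper-edges then define a confidence ellipsoid around the maximum likelihood estimator.

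Since all edges share $\theta^*$, one large cascade contains many trials of the same parameter. To form the hyper-edges, however, one must know when each node became active. A serological survey after an outbreak, or a list of the adopters of a product, gives no such times, and the process cannot be rerun. This suggests our question:

> *Is there still a confidence ellipsoid when the only observation is the final set of one cascade?*

We call this observation *final-set feedback*. Its likelihood sums over all the ways in which $A$ could be connected. It does not factor over nodes, and there are no independent samples to average. Moreover, closing one edge can remove most of $A$.

**Contributions and Paper Organization.** Our contributions are as follows.

First, we answer the question for undirected graphs. Suppose that the hazards $x_e^\top\theta$ at each node sum to at most $\Lambda$. We prove that, with probability at least $1-\delta$, the maximum likelihood estimator from one final set satisfies
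$$\sum_{e:\,e\cap A\neq\emptyset}\big(x_e^\top\hat\theta-x_e^\top\theta^*\big)^2\le C_\Lambda\Big(d\log(2|A|)+\log\frac1\delta+|S|\Big).$$
The sum runs over every edge that edge-level feedback would reveal, including the edges inside $A$, whose outcomes are hidden. We need no exploration, no lower bound on the probabilities, no degree bound, and no distance from criticality. The full ellipsoid (Theorem 3.1) has an additional term that matters on dense graphs, and it also covers adaptive sequences of cascades.

Second, we examine the limits of this result. When the probabilities are bounded below, even edge-level feedback cannot improve the shape of the ellipsoid. On directed graphs, an explicit estimator works for $d=1$, and estimation can be impossible for $d=2$.

Section 2 reviews related work. Section 3 constructs the ellipsoid. Section 4 specializes it to one cascade and treats its limits. Section 5 concludes, and the Appendix proves the technical lemmas.

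## 2. Literature Reviews

Netrapalli and Sanghavi (2012) introduced the hazard parametrization, under which the log-likelihood with activation times is concave. Wen et al. (2017) use confidence ellipsoids under edge-level feedback. Yang and Truong (2021) and Zhang et al. (2022) construct them from activation times. Our bound on the total hazard is the assumption of Zhang et al. (2022), imposed on the whole parameter set.

Amin et al. (2014), Narasimhan et al. (2015), and Hoffmann and Caramanis (2019) learn networks or influence functions without times. They use many independent cascades.

Estimation from one final size is classical for homogeneously mixing and multitype populations (Becker 1989, Britton 1998). Bejan et al. (2010) infer the percolation probability on a lattice from the vertex set of one cluster by Markov chain Monte Carlo. Other analyses of one outbreak, in related models, observe the transmitting edges (Khim and Loh 2018) or the infection times (Clum and Mixon 2020, Dreveton et al. 2026). We know of no finite-sample guarantee from one final set on a general graph. The result closest in form concerns Ising models: extending Chatterjee (2007), Dagan et al. (2021) estimate a low-dimensional interaction matrix with bounded row sums from one sample.

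Our proofs borrow several ideas. Lemma 3.1 is a Poisson limit of the entropy contraction of Cryan et al. (2021), which rests on Oppenheim (2018), Anari et al. (2019), and Brändén and Huh (2020). The martingale in Lemma 3.2 underlies the Wald identity of Ball (1986). Lemma 3.3 is in the spirit of the pattern theorem of Madras (1999), and the conditioning in Lemma 3.4 resembles that of Dagan et al. (2021). The last step of Theorem 3.1 uses square roots of likelihood ratios (Barron and Cover 1991) and the volume argument of Blum and Kalai (1999).

## 3. Confidence Ellipsoid under Final-set Feedback

We first identify hidden objects that play the role of successful hyper-edges. We then show that they control two observable matrices.

### 3.1. Maximum Likelihood Estimation

Write $z_e(\theta)=x_e^\top\theta$ for the hazard of $e$. For any quantity $z$ indexed by edges, $z(C)$ is its sum over an edge set $C$, and $z(A,B)$ is its sum over the edges between disjoint node sets $A$ and $B$. We set $z_{uv}=0$ for non-edges and write $z(A,v)=\sum_{u\in A}z_{uv}$.

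Place a Poisson$(z_e)$ number of parallel *links* on each edge $e$, independently. An edge carries a link with probability $1-e^{-z_e}$, so the nodes joined to $S$ by links form the final set. For $A\supseteq S$, let $R_A(z)$ be the probability that the links inside $A$ join every node of $A$ to $S$. The law of the final set is
$$P_z(A)=e^{-z(A,\mathcal V\setminus A)}R_A(z).\tag{3.1}$$
We abbreviate $P_{z(\theta)}$ to $P_\theta$ and suppress the seed set.

We allow several rounds. In round $i$, the seed set $S_i$ may depend on the past, the links are drawn afresh, and only the final set $A_i$ is observed. Put
$$\ell_t(\theta)=\sum_{i=1}^t\log P_\theta(A_i),\qquad N_t=\sum_{i=1}^t|A_i|.$$
The estimator $\hat\theta_t$ is any maximizer of $\ell_t$ over the parameter set $\Theta$. Our main interest is $t=1$.

### 3.2. Assumptions and Preliminaries

**Assumption 3.1.** *The parameter $\theta^*$ lies in a known compact convex set $\Theta\subset\mathbb R^d$. There is $\Lambda\ge1$ such that every $\theta\in\Theta$ satisfies $z_e(\theta)\ge0$ for all edges $e$ and $\sum_{e\ni v}z_e(\theta)\le\Lambda$ for all nodes $v$.*

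Thus a node resists all its neighbors with probability at least $e^{-\Lambda}$. We write $\|a\|_{\mathbf H}^2=a^\top\mathbf Ha$.

**The edge matrix.** Let
$$\mathbf M(A)=\sum_{e:\;e\cap A\ne\emptyset,\;e\cap S=\emptyset}x_ex_e^\top .$$
This is the Gram matrix of edge-level feedback without the edges at the seeds. Those edges are special: when two seeds share a neighbor, only the sum of their two hazards affects the final set.

**The failure matrix.** An inactive node $v$ has resisted a hyper-edge with feature $x(A,v)$. Let $\zeta_v=\max_{\theta\in\Theta}x(A,v)^\top\theta\le\Lambda$, and put
$$\mathbf F(A)=\sum_{v\notin A,\;\zeta_v>0}\frac{x(A,v)\,x(A,v)^\top}{\zeta_v\log_2^2(4\Lambda/\zeta_v)}.$$
On a complete graph with $n$ nodes and features of order $1/n$, the matrix $\mathbf M$ stays bounded, while $\mathbf F$ can be of order $n$. Our ellipsoid uses both:
$$\mathbf H(A)=\frac{e^{-\Lambda}}{2^{10}}\,\mathbf F(A)+\frac{e^{-4\Lambda}}{2^{15}\Lambda^2}\,\mathbf M(A),\qquad \mathbf H_t=\sum_{i=1}^t\mathbf H(A_i).$$

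**Bridges as hyper-edges.** A link $b$ is a *bridge* if deleting it shrinks the final set. Its *cut* $C_b$ consists of all edges of $\mathcal G$ between the nodes that are lost and the nodes of $A$ that remain. The cut carries exactly one link, and a link on any of its edges would have produced the same final set.

**Lemma 3.1.** *Let $z>0$ and $z'\ge0$ be hazard vectors, and suppose $P_z(A)>0$. Then, with $\log 0=-\infty$,*
$$\log\frac{R_A(z')}{R_A(z)}\le\mathbb E_z\Big[\sum_{\text{bridges }b}\log\frac{z'(C_b)}{z(C_b)}\;\Big|\;A\Big].$$

The proof is in Appendix A.1. Equality holds at $z'=z$, so at positive hazards
$$-\nabla^2\log P_\theta(A)\succeq\mathbb E_\theta\Big[\sum_b\frac{x(C_b)\,x(C_b)^\top}{z(C_b)^2}\;\Big|\;A\Big].$$
The right side is our analogue of the matrix of successful hyper-edges.

In particular, $\ell_t$ is concave, which also follows from Brändén and Huh (2020). Its gradient is an expectation over connected subgraphs, which can be sampled by the method of Guo and Jerrum (2019). Concavity alone gives no bound on the estimation error. For that, we must show that the realized cascade has enough bridges, with enough variety in their cuts.

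**Exposure of inactive nodes.** The next lemma balances activations against the hazard that inactive nodes have survived. It holds for directed graphs, with $z(A,B)$ summing over arcs from $A$ to $B$. It applies to an undirected graph after each edge is replaced by two opposite arcs.

**Lemma 3.2.** *Suppose the hazards entering each node sum to at most $\Lambda$. Assign weights $c_B\ge0$ to the $k$-element subsets $B\subseteq\mathcal V\setminus S$, with $\sum_{B\ni v}c_B\le\gamma$ for all $v$. Put*
$$Z=\sum_{B\cap A\ne\emptyset}c_B,\qquad G=\sum_{B\cap A=\emptyset}c_B\big(e^{z(A,B)}-1\big).$$
*If $|\lambda|\le e^{-k\Lambda}/(2\gamma)$, then $\mathbb E_z\exp\big(\lambda(G-Z)-\lambda^2\gamma e^{2k\Lambda}Z\big)\le1$.*

The proof is in Appendix A.2.

### 3.3. Confidence Ellipsoid

**Comparisons with closest works.**

- Theorem 3.1 of Yang and Truong (2021) needs activation times. Its radius depends on the smallest edge probability, on a curvature constant, and on the ratio between the Gram matrices of successful and of all hyper-edges. It applies only after an eigenvalue threshold is reached. Our result has none of these requirements, but it needs an undirected graph and Assumption 3.1.
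- Dagan et al. (2021) use the explicit conditional law of one spin given the others. For a final set, that law involves a ratio of two functions $R_A$, and some nodes cannot be removed from $A$ at all. We therefore modify only nodes that carry at most one link, and we reach the rest of the cascade through Lemma 3.2.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Let $\delta\in(0,1)$ and*
$$\beta_t=2d\log(2\Lambda N_t)+2\log(1/\delta)+2.$$
*With probability at least $1-\delta$, for all $t\ge1$ and all $\theta\in\Theta$,*
$$\|\theta-\theta^*\|^2_{\mathbf H_t}\le\ell_t(\theta^*)-\ell_t(\theta)+\beta_t.\tag{3.2}$$
*In particular, $\|\hat\theta_t-\theta^*\|^2_{\mathbf H_t}\le\beta_t$.*

Both $\mathbf H_t$ and $\beta_t$ are computable from the data. If an estimator maximizes $\ell_t$ only to within $\eta$, the squared radius grows by $\eta$.

*Proof.* The main step is to show that, for every seed set and all $\theta,\theta'\in\Theta$,
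$$\sum_A\sqrt{P_\theta(A)P_{\theta'}(A)}\,\exp\big(\|\theta-\theta'\|^2_{\mathbf H(A)}\big)\le1.\tag{3.3}$$

Let
$$\bar z=\frac{z(\theta)+z(\theta')}2,\qquad y=\frac{z(\theta')-z(\theta)}2,$$
so that $|y_e|\le\bar z_e$. Edges with $\bar z_e=0$ carry no links and have $y_e=0$, so we may ignore them. Let $\bar{\mathbb E}$ denote expectation over links with hazards $\bar z$. Put
$$h_v=\bar z(A,v),\qquad g_v=y(A,v),$$
so that $|g_v|\le h_v\le\Lambda$. A *leaf* is a node of $A\setminus S$ with exactly one link. Define
$$X=\sum_{v\text{ leaf}}\frac{g_v^2}{h_v^2}.$$

**From the likelihood to leaves.** Apply Lemma 3.1 at $\bar z$ to both $\bar z-y$ and $\bar z+y$, and average the two inequalities. The exponential factors in (3.1) cancel, which gives
$$\log\frac{\sqrt{P_\theta(A)P_{\theta'}(A)}}{P_{\bar z}(A)}\le\frac12\,\bar{\mathbb E}\Big[\sum_b\log\Big(1-\frac{y(C_b)^2}{\bar z(C_b)^2}\Big)\Big|A\Big]\le-\frac12\,\bar{\mathbb E}[X\mid A].$$
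The second inequality holds because the link of a leaf $v$ is a bridge whose cut consists of the edges between $v$ and $A$. By Jensen's inequality, the left side of (3.3) is at most
$$\bar{\mathbb E}\exp\big(\|\theta-\theta'\|^2_{\mathbf H(A)}-X/2\big).\tag{3.4}$$

Call a random variable $\xi$ *admissible* if $\bar{\mathbb E}e^\xi\le1$. By convexity, a combination of admissible variables with nonnegative weights of total at most one is admissible. So is any smaller variable. We will obtain the exponent in (3.4) from four admissible variables.

**From leaves to failed hyper-edges.** An inactive node with no links could have been a leaf. The following lemma, proved in Appendix A.3, makes this quantitative.

**Lemma 3.3.** *For $s>0$, let $Y_s=\frac1s\sum_{v\notin A}g_v^2\,(1-h_v/s)_+$. Then $\frac18e^{-\Lambda}Y_s-\frac12X$ is admissible.*

Average this over the scales $s_j=2^{1-j}\Lambda$, $j\ge0$, with weights $\alpha_j=1/((j+1)(j+2))$. For $v\notin A$ with $\zeta_v>0$, choose $j$ with $2\zeta_v\le s_j<4\zeta_v$. Then $h_v\le\zeta_v\le s_j/2$ and $j+2\le\log_2(4\Lambda/\zeta_v)$. Hence
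$$\sum_j\alpha_jY_{s_j}\ge\frac18\sum_{v\notin A,\;\zeta_v>0}\frac{g_v^2}{\zeta_v\log_2^2(4\Lambda/\zeta_v)}=\frac1{32}\|\theta-\theta'\|^2_{\mathbf F(A)}.$$
Also, $U=\sum_{v\notin A}g_v^2$ satisfies $Y_{2\Lambda}\ge U/(4\Lambda)$. Therefore
$$\xi_1=\frac{e^{-\Lambda}}{256}\|\theta-\theta'\|^2_{\mathbf F(A)}-\frac X2\qquad\text{and}\qquad\xi_2=\frac{e^{-\Lambda}}{32\Lambda}U-\frac X2$$
are admissible.

**From hyper-edges to single edges.** The terms of $g_v=\sum_{u\in A}y_{uv}$ might cancel. However, some neighbors of $v$ enter $A$ through conditionally independent coin flips, so cancellation at many nodes at once is unlikely. Appendix A.4 proves the following.

**Lemma 3.4.** *Let $W=\sum_{u\notin A}\sum_{v\notin A}h_u\,y_{uv}^2$. Then*
$$\xi_3=\frac{e^{-\Lambda}}{256\Lambda^4}W-\frac{U}{2\Lambda^2}$$
*is admissible.*

**From edges outside the cascade to edges that meet it.** Apply Lemma 3.2 to $\bar z$ with $k=2$ and $\gamma=\Lambda^2$. Take $c_e=y_e^2$ for edges disjoint from $S$, and weight zero for other pairs. Then $Z=\frac14\|\theta-\theta'\|^2_{\mathbf M(A)}$.

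Since $e^a-1\le ae^{2\Lambda}/(2\Lambda)$ on $[0,2\Lambda]$, we have $G\le e^{2\Lambda}W/(2\Lambda)$. The choice $\lambda=-e^{-4\Lambda}/(2\Lambda^2)$ shows that
$$\xi_4=\frac{e^{-4\Lambda}}{16\Lambda^2}\|\theta-\theta'\|^2_{\mathbf M(A)}-\frac{e^{-2\Lambda}}{4\Lambda^3}W$$
is admissible.

In the following combination, the weights sum to less than one, and $U$ and $W$ cancel:
$$\frac14\xi_1+\frac12\xi_2+\frac{\Lambda e^{-\Lambda}}{32}\xi_3+2^{-11}\xi_4=\|\theta-\theta'\|^2_{\mathbf H(A)}-\frac38X.$$
Since $X\ge0$, the expectation (3.4) is at most one. This proves (3.3).

**Uniformity over $\Theta$.** By (3.3), for each $\vartheta\in\Theta$, the process
$$L_t(\vartheta)=\exp\Big(\tfrac12\big(\ell_t(\vartheta)-\ell_t(\theta^*)\big)+\|\vartheta-\theta^*\|^2_{\mathbf H_t}\Big)$$
is a nonnegative supermartingale starting at one. Let $\pi$ be the uniform distribution on $\Theta$, taken within its affine hull. By Ville's inequality, with probability at least $1-\delta$ we have $\int L_t\,d\pi\le1/\delta$ for all $t$. We work on this event.

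Fix $t$ and $\theta$, and let $\varepsilon=1/(2\Lambda N_t)$. The set $\Theta'=(1-\varepsilon)\theta+\varepsilon\Theta$ lies in $\Theta$ and has $\pi(\Theta')\ge\varepsilon^d$. Take any $\vartheta\in\Theta'$.

We first compare likelihoods. We have $z(\vartheta)\ge(1-\varepsilon)z(\theta)$, and $R_A$ is increasing. Deleting each link with probability $\varepsilon$ spares a given spanning forest of $A$ with probability at least $(1-\varepsilon)^{|A|}$. Hence
$$R_A(z(\vartheta))\ge(1-\varepsilon)^{|A|}R_A(z(\theta)).$$
The hazard between $A$ and its complement grows by at most $\varepsilon\Lambda|A|$. Therefore
$$\ell_t(\vartheta)\ge\ell_t(\theta)-2\varepsilon N_t-\varepsilon\Lambda N_t\ge\ell_t(\theta)-\tfrac32.$$

We next compare norms. For $a,a'\in[0,\zeta]$, we have $(a-a')^2\le\zeta(a+a')$. So two points of $\Theta$ are at squared distance at most $\Lambda|A|/2$ in $\mathbf F(A)$ and at most $2\Lambda^2|A|$ in $\mathbf M(A)$. Their squared distance in $\mathbf H_t$ is thus at most $N_t$. It follows that $\|\vartheta-\theta\|^2_{\mathbf H_t}\le\varepsilon^2N_t\le1/4$, and
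$$\|\vartheta-\theta^*\|^2_{\mathbf H_t}\ge\tfrac12\|\theta-\theta^*\|^2_{\mathbf H_t}-\tfrac14.$$

Restricting the integral to $\Theta'$ now gives
$$\frac1\delta\ge\varepsilon^d\exp\Big(\tfrac12\big(\ell_t(\theta)-\ell_t(\theta^*)\big)+\tfrac12\|\theta-\theta^*\|^2_{\mathbf H_t}-1\Big),$$
which is (3.2). ∎

We have not optimized the constants, but exponential dependence on $\Lambda$ is necessary. Seed one end of a path with $n=\lfloor e^{\Lambda/4}/2\rfloor$ edges and common hazard $\theta\in[\Lambda/4,\Lambda/2]$. Under either endpoint of this interval, the whole path is activated with probability at least $1/2$. On that outcome, any confidence region with $\delta<1/2$ must contain both endpoints. Their squared $\mathbf M$-distance is $(n-1)\Lambda^2/16$.

## 4. Learning from a Single Cascade

In this section $t=1$, and we drop the round index. Thus $N=|A|$.

### 4.1. Comparison with Edge-level Feedback

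Edge-level feedback reveals the outcome of every edge with an active endpoint. Its Gram matrix is $\mathbf M^+=\sum_{e\cap A\ne\emptyset}x_ex_e^\top$.

**Corollary 4.1.** *Under Assumption 3.1, with probability at least $1-\delta$,*
$$\|\hat\theta-\theta^*\|^2_{\mathbf M^+}\le\beta^+:=2^{15}\Lambda^2e^{4\Lambda}\beta+2\Lambda^2|S|.$$
*If also $\sum_{e\ni v}x_ex_e^\top\succeq\lambda_0 I$ at every node, with $\lambda_0>0$, then on the same event*
$$\|\hat\theta-\theta^*\|^2\le\frac{2\beta^+}{\lambda_0N}.$$

*Proof.* The edges at one seed contribute at most $\sum_e\big(z_e(\hat\theta)^2+z_e(\theta^*)^2\big)\le2\Lambda^2$. Theorem 3.1 covers the other edges. For the second claim, sum the hypothesis over $v\in A$ to obtain $2\mathbf M^+\succeq\lambda_0NI$. ∎

For example, consider bond percolation on a box in $\mathbb Z^d$, with one unknown hazard per coordinate direction. Here $\lambda_0=1$. For fixed $d$ and $\Lambda$, the vertex set of the cluster of the origin determines all $d$ hazards to within $\tilde O(N^{-1/2})$, even at criticality. The probability $1-\delta$ is unconditional: given an event of probability $q$, such as a large outbreak, the failure probability is at most $\delta/q$.

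The corollary also controls the ellipsoid that time stamps would define. Each edge belongs to at most one observed hyper-edge. By Cauchy–Schwarz, the Gram matrix of all observed hyper-edges is therefore at most $\Delta\mathbf M^+$, where $\Delta$ is the maximum degree. On bounded-degree graphs, we thus bound the error in the norm of Yang and Truong (2021) without observing its matrix.

Conversely, even edge-level feedback cannot exclude parameters that are close in the $\mathbf M^+$-norm.

**Proposition 4.1.** *Let $\theta,\theta'\in\Theta$, with $z_e(\theta')\ge z_{\min}>0$ for all $e$. Let $\mathcal C$ be any region computed from edge-level feedback such that $\mathbb P_{\theta'}(\theta'\notin\mathcal C)\le\delta$. Then*
$$\mathbb P_\theta\Big(\theta'\notin\mathcal C\ \text{ and }\ \|\theta-\theta'\|^2_{\mathbf M^+}\le\tfrac12z_{\min}\log\tfrac1\delta\Big)\le\delta^{1/4}.$$

*Proof.* Reveal the link counts of edges with an active endpoint, one edge at a time. Let $L_e$ be the likelihood ratio of $\theta$ to $\theta'$ for the count on $e$, and let $L$ be the product over the revealed edges. For Poisson counts,
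$$\mathbb E_{\theta'}L_e^2=\exp\big((z_e(\theta)-z_e(\theta'))^2/z_e(\theta')\big).$$
Successive conditioning gives $\mathbb E_{\theta'}\big[L^2\exp(-\|\theta-\theta'\|^2_{\mathbf M^+}/z_{\min})\big]\le1$.

The event $E$ in the statement therefore satisfies $\mathbb E_{\theta'}[L^2\mathbf 1_E]\le\delta^{-1/2}$. By Cauchy–Schwarz, $\mathbb P_\theta(E)=\mathbb E_{\theta'}[L\mathbf 1_E]\le(\delta\cdot\delta^{-1/2})^{1/2}$. ∎

Fix $\Lambda$, $z_{\min}$ and $|S|$. Then the ellipsoid of Corollary 4.1 has the optimal shape, and its squared radius is optimal up to a constant factor and the additive term $d\log N$.

### 4.2. Directed Networks

On a directed graph, one parameter can still be estimated. Let arc $uv$ have hazard $\theta^*x_{uv}$, with known $x_{uv}\ge0$ and unknown $\theta^*>0$. Put
$$r=|A\setminus S|,\qquad\Phi(\theta)=\sum_{v\notin A}\big(e^{\theta x(A,v)}-1\big).$$
We estimate $\theta^*$ by solving $\Phi(\theta)=r$. On a complete graph, this is the classical final-size equation.

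**Theorem 4.1.** *Consider any directed graph in which the hazards entering each node sum to at most $\Lambda$. For $r\ge1$, let*
$$\epsilon=3e^\Lambda\sqrt{\frac{\log\big(2\log_2^2(4r)/\delta\big)}{r}}.$$
*With probability at least $1-\delta$, if $r\ge1$ and $\epsilon<1$, then $\Phi(\theta)=r$ has a unique root $\tilde\theta>0$, and $|\theta^*/\tilde\theta-1|\le\epsilon$.*

*Proof.* Lemma 3.2 with $k=1$ and unit weights gives
$$\mathbb E\exp\big(\lambda(\Phi(\theta^*)-r)-\lambda^2e^{2\Lambda}r\big)\le1\qquad\text{for }|\lambda|\le e^{-\Lambda}/2.$$
For $j\ge0$, put $a_j=\log(2(j+1)(j+2)/\delta)$ and $\lambda_j=e^{-\Lambda}\sqrt{a_j/2^{j+1}}$. Apply Markov's inequality at $\pm\lambda_j$ for each $j$ with $a_j\le2^{j-1}$. Since $\sum_j2e^{-a_j}=\delta$, with probability at least $1-\delta$ all such $j$ satisfy
$$|\Phi(\theta^*)-r|\le a_j/\lambda_j+\lambda_je^{2\Lambda}r.$$

Take $j$ with $2^j\le r<2^{j+1}$. If $\epsilon<1$, then $a_j\le r/9\le2^{j-1}$. The bound therefore applies, and
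$$|\Phi(\theta^*)-r|\le3e^\Lambda\sqrt{a_jr}\le\epsilon r.$$

In particular, $\Phi(\theta^*)>0$. So $\Phi$ increases strictly from zero to infinity, and the root is unique. Since $\Phi$ is convex, $\Phi(\theta)/\theta$ is nondecreasing. Hence $\theta^*/\tilde\theta$ lies between $1$ and $\Phi(\theta^*)/r$. ∎

With two parameters, even a very large cascade may be uninformative.

**Proposition 4.2.** *Every directed network can be extended to one with $d=2$ and two parameters $\theta,\theta'$ such that, for every seed set among the original nodes, $P_\theta=P_{\theta'}$ and*
$$\sum_{u\in A}\sum_v\big(z_{uv}(\theta)-z_{uv}(\theta')\big)^2\ge\tfrac23\log^2(3/2)\,|A|.$$

*Proof.* For each original node $s$, add two nodes $a,b$ and the arcs $sa,sb,ab,ba$. Give these arcs failure probabilities
$$\big(\tfrac13,\tfrac12,\tfrac14,\tfrac12\big)\ \text{ under }z,\qquad\big(\tfrac12,\tfrac13,\tfrac12,\tfrac14\big)\ \text{ under }z'.$$
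The original arcs keep their hazards in both models. Set $x_e=(z_e,z_e')$, $\theta=(1,0)$ and $\theta'=(0,1)$.

Suppose $s$ is active. In both models, the outcomes "neither", "only $a$", "only $b$" and "both" have probabilities $\frac16,\frac1{12},\frac1{12},\frac23$. No arc leaves $\{a,b\}$, so $P_\theta=P_{\theta'}$. At least a third of the active nodes are original, and each of them contributes $2\log^2(3/2)$ to the sum. ∎

The new hazards are bounded by an absolute constant. Corollary 4.1 therefore has no analogue for general directed graphs.

## 5. Conclusion

On an undirected network with bounded total hazard, the final set of one cascade gives a confidence ellipsoid for the shared parameter of an IC model. When the probabilities are bounded below and there are few seeds, time stamps and edge outcomes cannot improve its shape. On directed networks, one parameter is estimable and two need not be. We have not determined whether the factor $\log N$ is necessary, or whether the ellipsoid is optimal on dense graphs.

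## Appendix A. Proofs of Technical Lemmas

### A.1. Proof of Lemma 3.1

We adapt the arguments of Anari et al. (2019) and Cryan et al. (2021) to random words, and then pass to a Poisson limit. By continuity, we may assume $z'>0$.

Take the graph induced on $A$ and merge $S$ into one node. The result is connected, since $P_z(A)>0$. Let $\mathcal E_A$ be its edge set, including loops. The *letters* are the elements of $\mathcal E_A$ and one extra loop $*$.

Fix $k\ge|A|+2$. Give the letters weights $w_e=z_e$ and $w_*=k$. Let $\mu$ be the law on words $(I_1,\dots,I_k)$ whose letters connect the graph, with probabilities proportional to $\prod_iw_{I_i}$. Let $\mathcal Z$ be its normalizing constant. Define $w',\mu',\mathcal Z'$ from $z'$ in the same way. Both laws are exchangeable, and they have the same support.

**Negative correlation.** We claim that, under either law, every possible prefix $\sigma$ of length $j\le k-2$ and every real function $f$ satisfy
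$$\mathbb E[f(I_{j+1})f(I_{j+2})\mid\sigma]\le\mathbb E[f(I_{j+1})\mid\sigma]^2.\tag{A.1}$$

Let $K$ be the transition kernel from $I_{j+1}$ to $I_{j+2}$ given $\sigma$. It is self-adjoint for the conditional law of $I_{j+1}$, and $K\mathbf 1=\mathbf 1$. So (A.1) holds exactly when $K$ has only one positive eigenvalue, counted with multiplicity. We use downward induction on $j$. Let $c\le k-j+1$ be the number of components left by $\sigma$.

Suppose $j=k-2$. Then $K$ has as many positive eigenvalues as the 0–1 matrix of pairs of letters that complete $\sigma$. There are three cases.

- If $c=1$, this matrix is $\mathbf 1\mathbf 1^\top$.
- If $c=2$, it is $\mathbf 1\mathbf 1^\top-\mathbf 1_J\mathbf 1_J^\top$, where $J$ is the set of letters that do not join the two components.
- If $c=3$, it is $\mathbf 1_J\mathbf 1_J^\top-\sum_{i=1}^3\mathbf 1_{J_i}\mathbf 1_{J_i}^\top$, where $J_i$ is the set of letters joining the $i$th pair of components and $J$ is their union.

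Each matrix has rank one apart from a negative semidefinite term, so the claim follows.

Suppose $j<k-2$. Exchangeability and the induction hypothesis give
$$\langle f,Kf\rangle=\mathbb E[f(I_{j+2})f(I_{j+3})\mid\sigma]\le\mathbb E[(Kf)(I_{j+1})^2\mid\sigma]=\langle f,K^2f\rangle.$$
Every positive eigenvalue of $K$ therefore equals one. It remains to check that $K$ is irreducible.

This is clear if $c=1$. If $2\le c\le k-j$, any letter that joins two components can be paired with any letter that does not, and both kinds exist. If $c=k-j+1$, only joining letters can occur. Two of them can be paired whenever they join different pairs of components, and at least two such pairs are joined by letters. This proves (A.1).

**Entropy contraction.** Let $\kappa_j$ be the Kullback–Leibler divergence $\mathrm{KL}(\mu\|\mu')$ restricted to the first $j$ letters. Given a prefix of length $j$, let $\Pi,\Pi'$ be the two laws of the next two letters, with marginals $\nu,\nu'$. Put $f=\nu/\nu'$. The Gibbs variational inequality and (A.1) for $\mu'$ give
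$$\mathrm{KL}(\Pi\|\Pi')\ge\mathbb E_\Pi\log(f\otimes f)-\log\mathbb E_{\Pi'}[f\otimes f]\ge2\,\mathrm{KL}(\nu\|\nu').$$
Averaging over the prefix yields $\kappa_{j+2}-\kappa_j\ge2(\kappa_{j+1}-\kappa_j)$. The increments of $\kappa_j$ are thus nondecreasing, and
$$\kappa_k\le k(\kappa_k-\kappa_{k-1}).\tag{A.2}$$

Let $L_i$ be the set of letters that can replace $I_i$ while keeping the graph connected. Then
$$\kappa_k=k\,\mathbb E_\mu\log\frac{w_{I_k}}{w'_{I_k}}+\log\frac{\mathcal Z'}{\mathcal Z},\qquad\kappa_k-\kappa_{k-1}=\mathbb E_\mu\log\frac{w_{I_k}}{w'_{I_k}}+\mathbb E_\mu\log\frac{w'(L_k)}{w(L_k)}.$$
If position $i$ is a bridge, $L_i$ is its cut. Otherwise $L_i$ contains all letters. Let $B\le|A|$ be the number of bridges. By (A.2) and exchangeability,
$$\log\frac{\mathcal Z'}{\mathcal Z}\le\mathbb E_\mu\Big[\sum_b\log\frac{z'(C_b)}{z(C_b)}+(k-B)\log\frac{k+z'(\mathcal E_A)}{k+z(\mathcal E_A)}\Big].\tag{A.3}$$

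**Poisson limit.** Group the words by their edge multiplicities $\omega=(\omega_e)$, and write $|\omega|=\sum_e\omega_e$. By dominated convergence, as $k\to\infty$,
$$\frac{\mathcal Z}{k^k}=\sum_{\omega\text{ connecting}}\frac{k(k-1)\cdots(k-|\omega|+1)}{k^{|\omega|}}\prod_e\frac{z_e^{\omega_e}}{\omega_e!}\;\longrightarrow\;e^{z(\mathcal E_A)}R_A(z).$$
The same holds for $\mathcal Z'$. Moreover, the law of $\omega$ under $\mu$ converges in total variation to the law of the link counts on $\mathcal E_A$ given $A$.

The sum over bridges in (A.3) is bounded, and the last term converges uniformly to $z'(\mathcal E_A)-z(\mathcal E_A)$. This difference cancels against the same term on the left. ∎

### A.2. Proof of Lemma 3.2

Serve the active nodes one at a time, each for one unit of time. While $a$ is served, each inactive node $v$ becomes active at rate $z_{av}$. Stop when every active node has been served. Each attempt succeeds with probability $1-e^{-z_{av}}$, so the final set has the required law.

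Let $a(\tau)$ be the node served at time $\tau$, and put $\Gamma_s(v)=\int_0^sz_{a(\tau)v}\,d\tau\le\Lambda$. The process
$$M^B_s=\mathbf 1\{\text{all of }B\text{ is inactive at time }s\}\exp\Big(\sum_{v\in B}\Gamma_s(v)\Big)$$
grows exponentially at the same rate at which it jumps to zero. It is therefore a bounded martingale.

Hence $M_s=\sum_Bc_B(M_s^B-1)$ is a martingale of finite variation that starts at zero and ends at $G-Z$. Almost surely one node is activated at a time, so each jump has size at most $\gamma e^{k\Lambda}$. The jump sizes sum to at most $e^{k\Lambda}Z$. Thus
$$\sum_s(\Delta M_s)^2\le\gamma e^{2k\Lambda}Z.$$

Since $|\lambda\Delta M_s|\le1/2$, the stochastic exponential
$$e^{\lambda M_s}\prod_{\tau\le s}(1+\lambda\Delta M_\tau)e^{-\lambda\Delta M_\tau}$$
is a nonnegative local martingale, and its final value has mean at most one. The lemma follows from $(1+a)e^{-a}\ge e^{-a^2}$ for $|a|\le1/2$. ∎

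### A.3. Proof of Lemma 3.3

Define
$$X_s=\sum_{v\text{ leaf},\;h_v\le s}\frac{g_v^2}{s\,h_v}\le X,\qquad\Psi=X_s-\frac{e^{-\Lambda}}4Y_s.$$
We show that $\bar{\mathbb E}[\Psi e^{-\lambda\Psi}]\ge0$ for $0\le\lambda\le1/2$. Since $\Psi$ is bounded, $\bar{\mathbb E}e^{-\lambda\Psi}$ is then nonincreasing on this interval. Hence $\bar{\mathbb E}e^{-\Psi/2}\le1$, which implies the lemma.

Call a node *isolated* if it has no links. Let $u\notin S$ be isolated with $h_u\le s$, and add one link from $u$ to a neighbor $a\in A$. The final set gains only $u$. The set of leaves gains $u$ and may lose $a$. Each pair $(g_v,h_v)$ changes by $(y_{uv},\bar z_{uv})$, and the pair of $u$ is unchanged.

**Change in $X_s$.** The new leaf contributes at most $h_u/s\le1$. No old leaf newly satisfies $h_v\le s$. For an old leaf $v$, Cauchy–Schwarz and $|y_{uv}|\le\bar z_{uv}$ give
$$\frac{(g_v+y_{uv})^2}{h_v+\bar z_{uv}}\le\frac{g_v^2}{h_v}+\bar z_{uv}.$$
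Old leaves lie in $A$, and the hazards are symmetric. Their total increase is therefore at most $\bar z(A,u)/s\le1$. So $X_s$ grows by at most 2.

**Change in $Y_s$.** The term of $u$ disappears, and it was at most $h_u/4\le\Lambda/4$. On the cone $|g|\le h$, the function $g^2(1-h/s)_+/s$ has partial derivatives of size at most $1/2$ in $g$ and at most $1$ in $h$. Each remaining term thus changes by at most $\frac32\bar z_{uv}$. So $Y_s$ falls by at most $2\Lambda$.

Altogether, $\Psi$ grows by at most $2+\Lambda e^{-\Lambda}/2\le2.2$. The factor $e^{-\lambda\Psi}$ is therefore multiplied by at least $e^{-1.1}>1/4$.

Every configuration in which $u$ is a leaf with $h_u\le s$ arises exactly once from this operation. Adding the link $ua$ multiplies the Poisson probability by $\bar z_{ua}$, and $\sum_{a\in A}\bar z_{ua}=h_u$. Hence
$$\bar{\mathbb E}\Big[\mathbf 1\{u\text{ leaf},\,h_u\le s\}\frac{g_u^2}{s\,h_u}e^{-\lambda\Psi}\Big]\ge\frac14\,\bar{\mathbb E}\Big[\mathbf 1\{u\text{ isolated},\,h_u\le s\}\frac{g_u^2}{s}e^{-\lambda\Psi}\Big].$$

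Now condition on $A$ and on the links that meet $A$. These determine $\Psi$, $g_u$ and $h_u$. The links outside $A$ remain independent Poisson, so a node $u\notin A$ is isolated with probability at least $e^{-\Lambda}$. Summing over $u\notin S$ gives
$$\bar{\mathbb E}[X_se^{-\lambda\Psi}]\ge\frac{e^{-\Lambda}}4\,\bar{\mathbb E}[Y_se^{-\lambda\Psi}],$$
as required. ∎

### A.4. Proof of Lemma 3.4

Mark each node outside $S$ with probability $1/2$, independently of everything else. Let $T$ be the marked set. A marked node is *free* if it has at most one link and no link to a marked node. Let $T_0$ be the set of free nodes. Let $\mathcal F$ be generated by $T$, $T_0$, and the links on edges disjoint from $T_0$.

Fix $T$. The event that the free set equals a given $T_0$ imposes three conditions:

1. No link joins $T_0$ to $T$.
2. Each $u\in T_0$ has at most one link to $\mathcal V\setminus T$.
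3. No other marked node is free.

Given the first condition, the third involves only edges disjoint from $T_0$. The second involves disjoint edge sets for different $u$.

Therefore, given $\mathcal F$, the free nodes act independently. Each $u\in T_0$ has no link with weight $1$, or one link to $a\notin T$ with weight $\bar z_{ua}$. A free node lies on no path between other nodes, so $A\setminus T_0$ is $\mathcal F$-measurable. The indicators $\chi_u=\mathbf 1\{u\in A\}$, for $u\in T_0$, are thus conditionally independent. Their means and variances satisfy
$$\bar{\mathbb E}[\chi_u\mid\mathcal F]=\frac{\bar z(A\setminus T,u)}{1+\bar z(\mathcal V\setminus T,u)},\qquad\sigma_u^2\ge\frac{\bar z(A\setminus T,u)}{(1+\Lambda)^2}\ge\frac{\bar z(A\setminus T,u)}{4\Lambda^2}.$$

For $v\notin A\cup T$, we have
$$g_v=y(A\setminus T_0,v)+\sum_{u\in T_0}y_{uv}\chi_u.$$
Let $D$ have entries $y_{uv}/(\sqrt2\Lambda)$, with rows $v\notin A\cup T$ and columns $u\in T_0$. Its absolute row and column sums are at most $1/\sqrt2$, so its operator norm is too. We have $U/(2\Lambda^2)\ge\|a+D\chi\|^2$, where the vector $a$ and the matrix $D$ are $\mathcal F$-measurable. Lemma A.1 below gives $\bar{\mathbb E}\,e^{J-U/(2\Lambda^2)}\le1$, where
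$$J=\frac1{32\Lambda^4}\sum_{u\in T_0}\;\sum_{w\in A\setminus T}\;\sum_{v\notin A\cup T}\bar z_{wu}\,y_{uv}^2$$
is $\mathcal F$-measurable.

Since $U$ depends only on $A$, Jensen's inequality lets us replace $J$ by $\bar{\mathbb E}[J\mid A]$. Given $A$, take $w\in A$ and distinct $u,v\notin A$. With probability at least $e^{-\Lambda}/8$, the node $u$ is marked and isolated, while $w$ and $v$ are unmarked. The triple then appears in $J$. Hence
$$\bar{\mathbb E}[J\mid A]\ge\frac{e^{-\Lambda}}{256\Lambda^4}W.\qquad∎$$

### A.5. Auxiliary Lemma

**Lemma A.1.** *Let $\chi_1,\dots,\chi_m$ be independent Bernoulli variables with variances $\sigma_j^2$. Let $D$ have columns $D_1,\dots,D_m$ and operator norm at most $1/\sqrt2$. For every vector $a$,*
$$\mathbb E\exp\big(-\|a+D\chi\|^2\big)\le\exp\Big(-\frac14\sum_j\sigma_j^2\|D_j\|^2\Big).$$

*Proof.* Set $Q_m=I$, and define
$$q_j=D_j^\top Q_jD_j,\qquad Q_{j-1}=Q_j-Q_jD_jD_j^\top Q_j.$$
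By downward induction and the Sherman–Morrison formula, $0\prec Q_j\preceq I$, $q_j\le1/2$, and
$$Q_{j-1}^{-1}=Q_j^{-1}+\frac{D_jD_j^\top}{1-q_j}.$$
Thus $Q_j^{-1}\preceq I+2DD^\top\preceq2I$, and $q_j\ge\|D_j\|^2/2$.

Let $\eta_j=\chi_j-\mathbb E\chi_j$ and $s_j=a+D\,\mathbb E\chi+\sum_{i\le j}\eta_iD_i$. With $\tau=D_j^\top Q_js_{j-1}$,
$$s_j^\top Q_js_j=s_{j-1}^\top Q_{j-1}s_{j-1}+\tau^2+2\tau\eta_j+q_j\eta_j^2.$$

Condition on $\chi_1,\dots,\chi_{j-1}$. Hoeffding's lemma gives $\mathbb Ee^{-4\tau\eta_j}\le e^{2\tau^2}$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we also have $\mathbb Ee^{-2q_j\eta_j^2}\le e^{-q_j\sigma_j^2}$. By Cauchy–Schwarz,
$$\mathbb E\big[e^{-s_j^\top Q_js_j}\,\big|\,\chi_1,\dots,\chi_{j-1}\big]\le e^{-s_{j-1}^\top Q_{j-1}s_{j-1}}\,e^{-q_j\sigma_j^2/2}.$$
Iterate from $j=m$ down to $j=1$, and use $Q_0\succ0$. ∎
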